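\documentclass[11pt,oneside]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\def\me{\mathrm e}
\def\T{ {\mathrm{\scriptscriptstyle T}} }
\newtheorem{pro}{Proposition}

\begin{document}

\begin{center}
{\Large A short proof of the high-dimensional error bound for\\[.03in]
regularized calibrated estimation of propensity scores}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
With many covariates, a logistic propensity score model can be fitted by adding a Lasso penalty
to the calibration loss. Tan (2017) bounded the error of this estimator in the $L_1$ norm and the
symmetrized Bregman divergence, allowing a misspecified model and a target that is only
approximately sparse. We give a short proof of this result. It rests on an identity: when the
calibration equations are linearized, the remainder is a combination of the covariate vectors
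with nonnegative weights whose sum is a Bregman divergence. Approximate covariate balance bounds
that divergence by a small multiple of the $L_1$ error, however large the error may be. The result
then follows from two linear inequalities, with no localization, restricted strong convexity,
or empirical compatibility condition. The only probabilistic tool is Hoeffding's inequality.

\section{Introduction}

Weighting by inverse propensity scores (Rosenbaum \& Rubin 1983) is a common way to adjust for
confounding in observational studies. Calibrated estimation fits the scores so that the weighted
treated group reproduces the covariate means of the whole sample. For high-dimensional data,
Tan (2017) added a Lasso penalty, under which the means are reproduced up to a tolerance.
His main result, Proposition~6, bounds the error of the fitted coefficients. It underlies the
confidence intervals for treatment effects in Tan (2018). See Sverdrup \& Hastie (2026) for
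recent work on computation.

The difficulty in the proof is that the loss is exponential, so that its curvature may vanish far
from the target, and the estimator is not known in advance to be near the target. The proofs known
to us for such losses establish a lower bound on the growth of the loss that is useful in a
neighborhood of the target, and then show that the estimator lies in that neighborhood.
This is done with a margin condition and empirical processes in van de Geer (2008), with restricted
strong convexity in Negahban et al.~(2012) and recently Chen \& Zhou (2026), and with exponential
bounds on the Hessian in Bach (2010), Huang \& Zhang (2012), and Tan (2017).

In this article, we instead linearize the estimating equations, with a bound on the remainder that
is useful at every distance from the target. Two earlier ideas are involved. One is the analysis of
the Dantzig selector and Lasso in linear models through the supremum norm of the gradient
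(Candes \& Tao 2007; Bickel et al.~2009; Ye \& Zhang 2010). The other is that, for generalized
self-concordant functions, the remainder of the linearized gradient is controlled by function
values, as used by Bach (2014) for stochastic gradient descent. Our contribution is to observe
that the two ideas together make localization unnecessary.

Section~\ref{sec:background} fixes the notation, Section~\ref{sec:theory} gives the result and its
complete proof, and Section~\ref{sec:discussion} compares the proof with earlier ones.
The Supplementary Material treats other losses and the choice of constants, and is not used in the
main proof.

\section{Background: regularized calibrated estimation} \label{sec:background}

Let $(T_i,X_i)$, $i=1,\ldots,n$, be independent copies of a treatment indicator $T\in\{0,1\}$ and
a covariate vector $X$. Write $\tilde E$ for the sample average and
$f=(f_0,f_1,\ldots,f_p)^\T$ for a vector of known functions of $X$, with $f_0=1$.
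For the working model $P(T=1|X)=(1+\me^{-\gamma^\T f})^{-1}$, which need not be correct, the
calibration loss and its gradient are
\[
\ell(\gamma)=\tilde E\{T\me^{-\gamma^\T f}+(1-T)\gamma^\T f\},\qquad
\nabla\ell(\gamma)=\tilde E\{(1-T-T\me^{-\gamma^\T f})f\}.
\]
The target $\bar\gamma$ minimizes $E\{\ell(\gamma)\}$. The estimator $\hat\gamma$ is any minimizer of
$\ell(\gamma)+\lambda R(\gamma)$, where $R(\gamma)=\sum_{j=1}^p|\gamma_j|$ leaves the intercept
unpenalized. The first-order condition for this minimum implies approximate balance,
\begin{align}
\|\nabla\ell(\hat\gamma)\|_\infty\le\lambda. \label{balance}
\end{align}
For $0<\epsilon<1$ and constants $A_0>1$ and $c_0>0$, the tuning parameter is
\[
\lambda=A_0\lambda_0,\qquad \lambda_0=c_0\sqrt{\log\{(1+p)/\epsilon\}/n}.
\]

Because $\ell$ is convex, its Bregman divergence
$D(\gamma,\gamma')=\ell(\gamma)-\ell(\gamma')-(\gamma-\gamma')^\T\nabla\ell(\gamma')$ is nonnegative.
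The quantity to be bounded, denoted by $D^\dag_{\mbox{\tiny CAL}}$ in Tan (2017), is
\[
D^\dag=D(\hat\gamma,\bar\gamma)+D(\bar\gamma,\hat\gamma)+(A_0-1)\lambda_0\|\hat\gamma-\bar\gamma\|_1 .
\]
With $w=T\me^{-\bar\gamma^\T f}$, the population and sample Hessians at the target are
$\Sigma=E(wff^\T)$ and $\tilde\Sigma=\tilde E(wff^\T)$. For a vector $b$, we write $b_S$ for
the coordinates in a set $S$ and $b_{S^c}$ for the others.

\section{Theory} \label{sec:theory}

\subsection{Overview}

Let $b=\hat\gamma-\bar\gamma$. The gradient is of order $\lambda$ at both $\hat\gamma$ and
$\bar\gamma$, so the divergences are at most of order $\lambda\|b\|_1$ and only $\|b\|_1$ has to be
bounded. For a quadratic loss, the difference of the two gradients would equal $\tilde\Sigma b$.
For the calibration loss, it equals $\tilde\Sigma b$ up to a remainder bounded by a multiple of
$D(\hat\gamma,\bar\gamma)$, hence of $\lambda\|b\|_1$. This is the same order as the error already
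incurred in replacing $\tilde\Sigma$ by $\Sigma$, and the two are absorbed together.

\subsection{High-dimensional error bound}

\begin{pro}[Tan 2017, Proposition 6] \label{pro-main}
Assume the following.
\begin{itemize}\addtolength{\itemsep}{-.05in}
\item[(i)] $\bar\gamma^\T f\ge B_0$ almost surely, for a constant $B_0\in\mathbb R$.
\item[(ii)] For a set $S\subset\{0,\ldots,p\}$ with $0\in S$ and constants $\nu_0>0$ and $\xi_0>1$,
\[
\nu_0^2\|b_S\|_1^2\le|S|\,b^\T\Sigma b\quad\mbox{whenever}\quad\|b_{S^c}\|_1\le\xi_0\|b_S\|_1 .
\]
\item[(iii)] $\|f\|_\infty\le C_0$ almost surely, so that in particular $C_0\ge1$.
\item[(iv)] $|S|\lambda_0\le\eta_0$, where $\eta_0=(6A_0C_0M)^{-1}$ and $M=(1+\xi_0)^2/\nu_0^2$.
\end{itemize}
Let $c_0\ge2K$ with $K=\max(C_0,C_0^2\me^{-B_0})$, and let $A_0>(\xi_0+1)/(\xi_0-1)$.
Then, with probability at least $1-4\epsilon$,
\begin{align}
D^\dag\le\frac{4A_0}{\theta}\,\lambda_0\sum_{j\notin S}|\bar\gamma_j|+8MA_0^2\,|S|\lambda_0^2,
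\qquad\mbox{where }\ \theta=\frac{\xi_0-1}{\xi_0+1}-\frac1{A_0}>0. \label{main}
\end{align}
\end{pro}

Two comments relate the constants to those in the original statement. First, Proposition~6 describes
$A_0$ as sufficiently large depending on $(B_0,C_0)$. Its proof, and the restatement for sparse targets
in Tan (2018, Theorem~1), require $A_0>(\xi_0+1)/(\xi_0-1)$, as we do. Appendix~II shows that some
dependence on $\xi_0$ is unavoidable. Second, both statements ask for a sufficiently small $\eta_0$,
and our value is chosen for easy arithmetic. Appendix~I covers the entire numerical range allowed by
Assumption~6 of Tan (2017).

\subsection{Proof of Proposition~\ref{pro-main}} \label{sec:proof}

By (i) and (iii), the entries of $(1-T-w)f$ and $wff^\T$ lie in $[-K,K]$. The first vector has mean
zero, because $\bar\gamma$ minimizes $E\{\ell(\gamma)\}$ and boundedness permits differentiation under
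the expectation. By Hoeffding's (1963) inequality, the sample average of any one entry differs from
its mean by more than $\lambda_0$ with probability at most
$2\exp\{-n\lambda_0^2/(2K^2)\}\le2\epsilon^2/(1+p)^2$. There are at most $2(1+p)^2$ entries.
Hence, with probability at least $1-4\epsilon$,
\begin{align}
\|\nabla\ell(\bar\gamma)\|_\infty\le\lambda_0,\qquad
\max_{j,k}|\tilde\Sigma_{jk}-\Sigma_{jk}|\le\lambda_0. \label{event}
\end{align}
We work on this event, and put $b=\hat\gamma-\bar\gamma$, $r=\|b\|_1$, $\tau=\|\bar\gamma_{S^c}\|_1$, and
$v=\nabla\ell(\hat\gamma)-\nabla\ell(\bar\gamma)$.
By (\ref{balance}) and (\ref{event}), $\|v\|_\infty\le\lambda+\lambda_0$. Therefore
\begin{align}
D(\hat\gamma,\bar\gamma)\le D^\dag=b^\T v+(\lambda-\lambda_0)r\le2\lambda r, \label{holder}
\end{align}
and it suffices to show that $r\le4M|S|\lambda$ or $r\le2\tau/\theta$.

\medskip\noindent{\it Case 1: $\|b_{S^c}\|_1\le\xi_0\|b_S\|_1$.}
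Let $q=w(\me^{-b^\T f}-1+b^\T f)\ge0$. The formulas for $\ell$ and $\nabla\ell$ give the identities
\begin{align}
\tilde\Sigma b=v+\tilde E(qf),\qquad \tilde E(q)=D(\hat\gamma,\bar\gamma). \label{identity}
\end{align}
Thus $\|\tilde E(qf)\|_\infty\le2C_0\lambda r$ by (iii) and (\ref{holder}), and with (\ref{event}),
\[
\|\Sigma b\|_\infty\le\|v\|_\infty+2C_0\lambda r+\lambda_0r\le2\lambda+3C_0\lambda r .
\]
By (ii), $r^2\le(1+\xi_0)^2\|b_S\|_1^2\le M|S|\,b^\T\Sigma b\le M|S|\,r\|\Sigma b\|_\infty$.
Using (iv), we obtain
\[
r\le M|S|(2\lambda+3C_0\lambda r)\le2M|S|\lambda+r/2,
\]
that is, $r\le4M|S|\lambda$.

\medskip\noindent{\it Case 2: $\|b_{S^c}\|_1>\xi_0\|b_S\|_1$.}
The definition of $\hat\gamma$, convexity, and (\ref{event}) give
\begin{align}
\lambda\{R(\hat\gamma)-R(\bar\gamma)\}\le\ell(\bar\gamma)-\ell(\hat\gamma)
\le-b^\T\nabla\ell(\bar\gamma)\le\lambda_0r. \label{penalty}
\end{align}
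The difference $|\hat\gamma_j|-|\bar\gamma_j|$ is at least $|b_j|-2|\bar\gamma_j|$ and at least $-|b_j|$.
Summing the first bound over $S^c$ and the second over $S\setminus\{0\}$ shows that
\begin{align}
R(\hat\gamma)-R(\bar\gamma)\ge\|b_{S^c}\|_1-\|b_S\|_1-2\tau. \label{triangle}
\end{align}
In the present case, $\|b_{S^c}\|_1-\|b_S\|_1\ge r(\xi_0-1)/(\xi_0+1)$.
Hence (\ref{penalty}) and (\ref{triangle}) give $\theta r\le2\tau$. \hfill$\Box$

\section{Additional discussion} \label{sec:discussion}

\noindent{\bf Comparison with the original proof.}
Tan (2017) combines six lemmas. The event (\ref{event}) and the standard inequality (\ref{triangle})
are common to both proofs. His argument further derives a basic inequality that carries both
divergences, bounds their sum from below by $b^\T\tilde\Sigma b\,(1-\me^{-C_0r})/(C_0r)$ through
integration of the Hessian, transfers the compatibility condition to $\tilde\Sigma$, solves a nonlinear
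inequality for a preliminary bound on $r$, and substitutes that bound back.
Here those steps are replaced by (\ref{holder}), (\ref{identity}), and a linear inequality.
The two terms of (\ref{main}) also arise separately: Case~1 does not involve $\tau$, and Case~2 does not
involve a Hessian.

\vspace{.1in}
\noindent{\bf Related works on linearization.}
Lounici (2008) studied a Dantzig estimator for Lipschitz losses. He bounded the empirical excess risk
in the manner of (\ref{holder}), and linearized the gradient for the Huber loss. That linearization
comes after an $L_1$ bound has been obtained from a margin condition and empirical process theory.
A general Taylor bound on the remainder is at least quadratic in $r$, and so needs such a preliminary step.
The bound from (\ref{holder}) and (\ref{identity}) is linear in $r$. Identity (\ref{identity}) itself is
the exact form, for the exponential function, of the gradient expansion in Bach (2014, Appendix~B).

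\vspace{.1in}
\noindent{\bf Weaker conditions.}
Condition (ii) is used only through $\|b\|_1\le M|S|\,\|\Sigma b\|_\infty$ on the cone.
Proposition~\ref{pro-main} therefore holds under this condition, which bounds a cone invertibility
factor (Ye \& Zhang 2010) or sensitivity (Gautier \& Tsybakov 2011). Likewise, the estimator enters only
through (\ref{balance}) and $R(\hat\gamma)-R(\bar\gamma)\le r/A_0$. So (\ref{main}) also holds for any
minimizer of $R(\gamma)$ subject to $\|\nabla\ell(\gamma)\|_\infty\le\lambda$, because $\bar\gamma$ is
feasible on the event (\ref{event}).

\vspace{.25in}
\centerline{\bf\Large References}

\begin{description}\addtolength{\itemsep}{-.08in}

\item Bach, F. (2010) ``Self-concordant analysis for logistic regression,''
{\em Electronic Journal of Statistics}, 4, 384--414.

\item Bach, F. (2014) ``Adaptivity of averaged stochastic gradient descent to local strong convexity
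for logistic regression,'' {\em Journal of Machine Learning Research}, 15, 595--627.

\item Bickel, P., Ritov, Y., and Tsybakov, A.B. (2009) ``Simultaneous analysis of Lasso and Dantzig
selector,'' {\em Annals of Statistics}, 37, 1705--1732.

\item Candes, E. and Tao, T. (2007) ``The Dantzig selector: Statistical estimation when $p$ is much
larger than $n$,'' {\em Annals of Statistics}, 35, 2313--2351.

\item Chen, L. and Zhou, C. (2026) ``Generalized linear models for extremes: Estimation and inference
in high dimensions,'' arXiv:2608.16137.

\item Gautier, E. and Tsybakov, A.B. (2011) ``High-dimensional instrumental variables regression and
confidence sets,'' arXiv:1105.2454.

\item Hoeffding, W. (1963) ``Probability inequalities for sums of bounded random variables,''
{\em Journal of the American Statistical Association}, 58, 13--30.

\item Huang, J. and Zhang, C.-H. (2012) ``Estimation and selection via absolute penalized convex
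minimization and its multistage adaptive applications,'' {\em Journal of Machine Learning Research},
13, 1839--1864.

\item Lounici, K. (2008) ``High-dimensional stochastic optimization with the generalized Dantzig
estimator,'' arXiv:0811.2281.

\item Negahban, S.N., Ravikumar, P., Wainwright, M.J., and Yu, B. (2012) ``A unified framework for
high-dimensional analysis of M-estimators with decomposable regularizers,''
{\em Statistical Science}, 27, 538--557.

\item Rosenbaum, P.R. and Rubin, D.B. (1983) ``The central role of the propensity score in
observational studies for causal effects,'' {\em Biometrika}, 70, 41--55.

\item Sverdrup, E. and Hastie, T. (2026) ``balnet: Pathwise estimation of covariate balancing
propensity scores,'' arXiv:2602.18577.

\item Tan, Z. (2017) ``Regularized calibrated estimation of propensity scores with model
misspecification and high-dimensional data,'' arXiv:1710.08074. Journal version: {\em Biometrika},
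2020, 107, 137--158. Our numbering and comments refer to the arXiv version.

\item Tan, Z. (2018) ``Model-assisted inference for treatment effects using regularized calibrated
estimation with high-dimensional data,'' arXiv:1801.09817. Journal version: {\em Annals of Statistics},
2020, 48, 811--837.

\item van de Geer, S. (2008) ``High-dimensional generalized linear models and the Lasso,''
{\em Annals of Statistics}, 36, 614--645.

\item Ye, F. and Zhang, C.-H. (2010) ``Rate minimaxity of the Lasso and Dantzig selector for the
$\ell_q$ loss in $\ell_r$ balls,'' {\em Journal of Machine Learning Research}, 11, 3519--3540.

\end{description}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\Roman{section}}

\begin{center}{\Large Supplementary Material}\end{center}

\section{On general losses and explicit constants}

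Tan (2017, Appendix~I) also considers $\ell(\gamma)=\tilde E\{\psi(T,\gamma^\T f)\}$, where $\psi(t,u)$ is
convex in $u$ with first and second derivatives $\psi_1$ and $\psi_2$. Keep the preceding notation, now with
$w=\psi_2(T,\bar\gamma^\T f)$, and let $Z_j=\psi_1(T,\bar\gamma^\T f)f_j$. His Assumptions~1--5 are
conditions (ii) and (iii) together with
\begin{align}
& E(Z_j)=0,\qquad D_0^2E\{\exp(Z_j^2/D_0^2)-1\}\le D_1^2\quad(j=0,\ldots,p),\qquad w\le C_1, \label{subg}\\
& \psi_2(t,u)\le\psi_2(t,u')\me^{C_2|u-u'|}\quad\mbox{for all }t,u,u', \label{selfc}
\end{align}
and he takes $c_0=\max\{\sqrt{8(D_0^2+D_1^2)},\,4C_0^2C_1\}$. The calibration loss satisfies these
assumptions with $C_1=\me^{-B_0}$ and $C_2=1$. We check in Appendix~III that, in place of (\ref{identity}),
\begin{align}
\|\tilde\Sigma b-v\|_\infty\le C_0C_2\,D(\hat\gamma,\bar\gamma), \label{expansion}
\end{align}
and that, with probability at least $1-4\epsilon$,
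\begin{align}
\|\nabla\ell(\bar\gamma)\|_\infty\le\lambda_0/2,\qquad
\max_{j,k}|\tilde\Sigma_{jk}-\Sigma_{jk}|\le\lambda_0. \label{event2}
\end{align}
The proof in Section~\ref{sec:proof} then gives (\ref{main}) for all these losses, with $C_0$ replaced by
$\max(1,C_0C_2)$ in (iv). The same two facts also yield constants in Tan's form.

\begin{pro} \label{pro-general}
Assume (ii), (iii), (\ref{subg}), and (\ref{selfc}), with $c_0$ as above and $A_0>(\xi_0+1)/(\xi_0-1)$.
Let $\xi_2=(\xi_0+1)(A_0-1)$, which exceeds $2A_0$, and fix $k\in(2A_0,\xi_2]$. If
\[
(1+\xi_0)^2\frac{|S|\lambda_0}{\nu_0^2}\le\eta_1<1,\qquad
\frac{k^2}{2A_0}\cdot\frac{C_0C_2|S|\lambda_0}{(1-\eta_1)\nu_0^2}\le\eta_2<1,
\]
then, with probability at least $1-4\epsilon$,
\[
D^\dag\le\max\left\{\frac{2\lambda\tau}{1-2A_0/k},\
\frac{k^2|S|\lambda_0^2}{\nu_0^2(1-\eta_1)(1-\eta_2)}\right\}.
\]
\end{pro}

For comparison, the bound in Tan (2017, Proposition~S1) is
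$2\lambda\tau/\xi_1+\xi_2^2|S|\lambda_0^2/\nu_1^2$, with $\xi_1=1-2A_0/\xi_2$ and
$\nu_1=\nu_0(1-\eta_1)(1-\eta_2)$. For $k=\sqrt{2A_0\xi_2}$, our conditions are exactly his
Assumptions~1--6. Since $1-2A_0/k=1-\sqrt{1-\xi_1}\ge\xi_1/2$, we obtain his bound with the first term
at most doubled. This gives his Proposition~6 for every $\eta_0$ allowed by Assumption~6.
For $k=\xi_2$, we obtain his bound as printed, provided that the left side of Assumption~6(ii) is multiplied by
$(1+\xi_0)/2$.

When $\tau>0$, we do not claim the printed constants in the assumption and the bound simultaneously.
The original proof does not establish this either: the bound on $1-\me^{-C_3\|b\|_1}$ in the proof of
its Lemma~6 omits a factor $\|b\|_1/\|b_S\|_1$, which is known there only to be at most $1+\xi_0$.

\section{On the size of the tuning parameter}

The next result shows that no choice of $A_0$ depending only on $(B_0,C_0)$ works for all $\xi_0>1$.

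\begin{pro} \label{pro-example}
Let $p=2$, $S=\{0,1\}$, $B_0=-2$, $C_0=1$, and $\epsilon=0.1$, and fix any $c_0\ge2$ and $A_0>1$.
There are constants $\xi_0>1$ and $\nu_0>0$ and, for each large $n$, a distribution satisfying
(i)--(iii), $\tau=0$, and $0<P(T=1|X)<1$, such that with probability greater than $4\epsilon$ the
regularized calibrated estimator exists and $D^\dag\ge(A_0-1)\lambda_0$.
\end{pro}

Here $|S|\lambda_0\to0$, so that (iv) eventually holds for any $\eta_0>0$, but $D^\dag$ is not of order
$\lambda_0^2$.

\section{Technical details}

\noindent\textbf{Proof of (\ref{expansion}).}
Fix $(t,u)$ and let $\phi(h)=\psi(t,u+h)$. By (\ref{selfc}), either $\phi''\equiv0$ or $\log\phi''$ is
Lipschitz with constant $C_2$. In both cases $\phi''$ is locally Lipschitz and $|\phi'''|\le C_2\phi''$
almost everywhere. Thus $C_2\phi+\phi'$ and $C_2\phi-\phi'$ are convex. Each lies above its tangent at 0,
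which means that
\[
|\phi'(h)-\phi'(0)-\phi''(0)h|\le C_2\{\phi(h)-\phi(0)-\phi'(0)h\}.
\]
Set $(t,u,h)=(T,\bar\gamma^\T f,b^\T f)$, multiply by $|f_j|\le C_0$, and average over the sample.
\hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of (\ref{event2}).}
This is the usual sub-gaussian calculation. Let $Y=Z_j/D_0$ and $m=1+D_1^2/D_0^2$, so that
$E(\me^{Y^2})\le m$. For $|t|\le1$, the inequality $\me^y\le y+\me^{y^2}$ and Jensen's inequality give
$E(\me^{tY})\le m^{t^2}$. For $|t|>1$, the inequality $tY\le(t^2+Y^2)/2$ gives
$E(\me^{tY})\le\me^{t^2/2}m^{1/2}$. Both bounds are at most $\me^{mt^2/2}$, because
$\log m\le\min(m/2,m-1)$. By Chernoff's bound,
\[
P\{|\tilde E(Z_j)|>\lambda_0/2\}\le2\exp[-n\lambda_0^2/\{8(D_0^2+D_1^2)\}]\le2\epsilon/(1+p).
\]
Since $|wf_jf_k|\le C_0^2C_1$, Hoeffding's inequality gives
$P(|\tilde\Sigma_{jk}-\Sigma_{jk}|>\lambda_0)\le2\{\epsilon/(1+p)\}^8$.
A union bound finishes the proof. \hfill$\Box$

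\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro-general}.}
Work on the event (\ref{event2}). Put $x=\|b_S\|_1$, $d=b^\T v\ge D(\hat\gamma,\bar\gamma)$, and
$G=d+(A_0-1/2)\lambda_0r\ge D^\dag$. Because $-\nabla\ell(\hat\gamma)$ is a subgradient of $\lambda R$ at
$\hat\gamma$, inequality (\ref{triangle}) gives
\[
b^\T\nabla\ell(\hat\gamma)\le\lambda\{R(\bar\gamma)-R(\hat\gamma)\}\le\lambda(2x+2\tau-r).
\]
Hence $G\le2\lambda(x+\tau)$. If $G>k\lambda_0x$, this yields $G\le2\lambda\tau/(1-2A_0/k)$.

Suppose instead that $G\le k\lambda_0x$. Then $r\le(1+\xi_0)x$, and the inequality between arithmetic and
geometric means gives $dr\le G^2/\{(4A_0-2)\lambda_0\}\le k^2\lambda_0x^2/(2A_0)$.
By (ii), (\ref{expansion}), and (\ref{event2}),
\[
\frac{\nu_0^2x^2}{|S|}\le b^\T\Sigma b\le d+\lambda_0r^2+C_0C_2\,dr
\le k\lambda_0x+\{\eta_1+(1-\eta_1)\eta_2\}\frac{\nu_0^2x^2}{|S|}.
\]
Therefore $x\le k|S|\lambda_0/\{\nu_0^2(1-\eta_1)(1-\eta_2)\}$, and $G\le k\lambda_0x$ gives the second
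term of the maximum. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro-example}.}
Let $X=(U,V)$ be uniform on the four points $(\pm1,0)$ and $(0,\pm1)$. For $\rho\in(0,1)$ to be chosen,
put $f=(1,U,\rho U+V)^\T$, $\bar\gamma=(-1,1,0)^\T$, and $\bar\pi=(1+\me^{1-U})^{-1}\le1/2$.
Let $P(T=1|X)$ equal $(2-n^{-2})\bar\pi$ if $V=0$ and $n^{-2}\bar\pi$ otherwise.
By symmetry, $E\{\nabla\ell(\bar\gamma)\}=E\{(1-T/\bar\pi)f\}=0$, so $\bar\gamma$ is the target.
Conditions (i) and (iii) are immediate. Since $E(w|X)\ge1/2$ when $V=0$, every vector $b$ satisfies
\[
b^\T\Sigma b\ge\{b_0^2+(b_1+\rho b_2)^2\}/4\ge(|b_0|+|b_1+\rho b_2|)^2/8 .
\]
Hence (ii) holds with any $\xi_0\in(1,1/\rho)$ and $\nu_0=(1-\rho\xi_0)/2$.

Consider the event that treated subjects occur at both points $(\pm1,0)$ and nowhere else, and that
$-\lambda<\tilde E(V)<-(1-\rho)\lambda$. The first requirement holds with probability tending to 1.
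By the central limit theorem, the probability of the event tends to $\Phi\{-(1-\rho)z\}-\Phi(-z)$, where
$\Phi$ is the standard normal distribution function and $z=A_0c_0\sqrt{2\log30}>2$.
Fix $\rho$ so close to 1 that this limit exceeds $0.4=4\epsilon$.
On the event, with $g_\pm=\gamma_0\pm(\gamma_1+\rho\gamma_2)$, the penalized loss has the form
\[
\sum_\pm\left(a_\pm\me^{-g_\pm}+a'_\pm g_\pm\right)+\gamma_2\tilde E(V)+\lambda(|\gamma_1|+|\gamma_2|),
\]
where $a_\pm>0$ and $a'_\pm\ge\tilde E(V^2)/2>0$. It tends to infinity with $\|\gamma\|_1$, so a minimizer
exists. If $\gamma_1>0$, adding $t(0,-\rho,1)^\T$ to $\gamma$ for small $t>0$ leaves $g_\pm$ fixed and changes
the objective by at most $t\{\tilde E(V)+(1-\rho)\lambda\}<0$. Thus every minimizer has $\hat\gamma_1\le0$,
which gives $r\ge1$ and $D^\dag\ge(A_0-1)\lambda_0$. \hfill$\Box$

\end{document}
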